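# The Exact Price of Universal Adaptability: Target-Independent Inference that Matches Doubly Robust Propensity Scoring

Claude

*Autonomous unpublished manuscript*

## 1. Universal Adaptability via Leave-One-Out Multi-Calibration: Formal Analysis

We begin with notation and with the guarantee to be sharpened. Covariates $X$ lie in a standard Borel space $\mathcal X$, and outcomes $Y$ lie in $[0,1]$. The source $D_s$ and the target $D_t$ share the law of $Y$ given $X$, whose mean is $p^*(X)$. We write $Pf$ for a source expectation and $P_nf$ for an average over $n$ independent source samples. The target covariates have density $w$ with respect to the source.

A predictor $p:\mathcal X\to[0,1]$ estimates $\mu_t^*=\mathbb E_{D_t}[Y]$ by $\mu_t(p)=\mathbb E_{D_t}[p(X)]$. A propensity score $\sigma$ has odds $c_\sigma=(1-\sigma)/\sigma$, and a class of scores $\Sigma$ gives the class $C=\{c_\sigma:\sigma\in\Sigma\}$.

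Kim, Kern, Goldwasser, Kreuter and Reingold (1) consider predictors that are multi-accurate (2, 3), meaning $|Pc(Y-p)|\le\alpha$ for all $c\in C$. Their main theorem states that, for every target and every $c\in C$,

$$|\mu_t(p)-\mu_t^*|\le |P(cY)-\mu_t^*|+\Delta+\alpha,\qquad \Delta=P|w-c|. \tag{1}$$

The first term is the bias of inverse propensity score weighting (IPSW). The other two can exceed the whole error of IPSW. The term $\Delta$ is of first order in the misspecification. The term $\alpha$ is an error over the entire class, and is at least of order $\sqrt{d/n}$ in the worst case for VC dimension $d$ (4).

Later work extends Eq. 1 to treatment effects (5) and to general scores (6). The closest result to ours is due to Bruns-Smith, Xie and Feller (7); see also (8, 9). They show that one predictor is asymptotically efficient for every target whose density lies in a ball of a reproducing kernel Hilbert space, under conditions on an initial predictor.

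We remove both additive terms at first order. Let $R_r$ be the largest root mean squared error over targets within $L_r$ distance $\rho$ of a modeled shift $c$. We construct one target-independent predictor $\hat p$ such that, for all $c$, all $\rho$ and all $1<r<\infty$,

$$R_r(\hat p)\le K_r\cdot R_r(\text{doubly robust estimator that is given }c)+4\rho^r+o(1)\,(\rho+n^{-1/2}).$$

The $o(1)$ is uniform over all sources, and nothing is assumed about $p^*$. The constant $K_r$ is explicit, and **$K_2=1$**, so target independence is free at first order under $\chi^2$ misspecification. For $r\ne2$ we have $K_r>1$, and Section 3 shows that no learner achieves a smaller constant.

**Formalizing Leave-One-Out Multi-Calibration.** Throughout, functions in $C$ take values in $[0,B]$ with $B\ge1$. We also fix a class $H$ of outcome models $h:\mathcal X\to[0,1]$, with $0\in H$. For measurability, all classes are assumed pointwise separable.

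**Definition 1.1** (Tame class). A uniformly bounded class $\mathcal F$ is *tame* if

$$\int_0^1\sup_Q\sqrt{\log\mathcal N(\nu,\mathcal F,L_2(Q))}\,d\nu<\infty,$$

where $\mathcal N$ is the covering number and $Q$ ranges over finitely supported distributions.

Bounded VC-subgraph classes and their convex hulls are tame (10, Theorems 2.6.7 and 2.6.9). Examples include truncated logistic odds, trees of bounded depth, and averages of such trees.

Let $\mathcal G$ be the class of tests

$$g(x,v)=\tfrac12\big[f_1(x)\,\psi(h(x)-v)+\theta f_2(x)\big],\qquad v\in[0,1].$$

Here $f_1,f_2\in\{c/B,(c/B)^2:c\in C\}$, $h\in H$, $|\theta|\le1$, and $\psi:[-1,1]\to[-1,1]$ is nondecreasing and 1-Lipschitz. Every test is nonincreasing and 1-Lipschitz in $v$. If $C$ and $H$ are tame, so is the class of slices $\mathcal G'=\{g(\cdot,v)\}$. Indeed, each ingredient can be covered separately, and the functions $\psi$ have sup-norm entropy $O(1/\nu)$.

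**Definition 1.2** (Leave-one-out multi-calibration). A *rule of size $N$* maps $x\in\mathcal X^N$ and $y\in[0,1]^N$ to $q\in[0,1]^N$, where $q_i$ does not depend on $y_i$. It is *$\varepsilon$-multi-calibrated* if, for all $x$, $y$, $c\in C$ and $g\in\mathcal G$,

$$\Big|\sum_i c(x_i)(y_i-q_i)\Big|\le\varepsilon\sqrt N,\qquad \sum_i g(x_i,q_i)(y_i-q_i)\le\varepsilon N. \tag{2}$$

The first condition asks the residuals to cancel better than independent noise would, although no prediction sees its own label. Section 2 proves that this is possible.

**Proposition 1.3.** *If $C$ and $H$ are tame, there are $\varepsilon_N$-multi-calibrated rules of size $N$ with $0<\varepsilon_N\to0$.*

### A. Propensity scores as a benchmark.

Call $c\in C$ *normalized* if $Pc=1$. Adding bounded scalar multiples to $C$ preserves tameness, so normalization is a mild restriction. For normalized $c$ and $h\in H$, the doubly robust estimator (11) is

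$$\mu^{dr}_t(c,h)=\mu_t(h)+P_n\,c(Y-h).$$

The choice $h=0$ gives IPSW. Writing $\mathrm{rmse}_t$ for root mean squared error over the source sample, we have

$$\mathrm{rmse}_t(\mu_t^{dr})^2=\frac Vn+\big(P(w-c)(p^*-h)\big)^2,\qquad V=\operatorname{Var}_{D_s}\big(c(Y-h)\big).$$

**Misspecification in $L_r$.** Let $r'=r/(r-1)$ and $\|f\|_{c,r}=(Pc|f|^r)^{1/r}$. For $1<r<\infty$, let $J(v)=\operatorname{sign}(v)|v|^{r'-1}$.

**Definition 1.4.** The *misspecification* of a normalized $c$ is $\Delta_r=\|w/c-1\|_{c,r}$. It is infinite if the target gives positive mass to $\{c=0\}$. The *risk at radius $\rho$* and the *residual spread* are

$$R_r(\hat\mu)=\sup_{t:\,\Delta_r\le\rho}\mathrm{rmse}_t(\hat\mu),\qquad S_r=\min_{\theta\in\mathbb R}\|p^*-h-\theta\|_{c,r'}.$$

For a predictor $p$, both $\mathrm{rmse}_t(p)$ and $R_r(p)$ refer to the estimator $\mu_t(p)$.

Note that $\Delta\le\Delta_r$, and that $\Delta_2^2$ is a $\chi^2$ divergence. The minimizing $\theta$ lies in $[-1,1]$.

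**Lemma 1.5.** *Let $1<r<\infty$. Then $R_r(\mu^{dr})^2=V/n+\beta^2$, where the worst-case bias $\beta\ge0$ satisfies $\rho S_r-2\rho^r\le\beta\le\rho S_r$. If $S_r\ge2\rho^{r-1}$, then $\beta=\rho S_r$.*

**Proof.** Let $\zeta=p^*-h-\theta$ for the minimizing $\theta$. Since $P(w-c)=0$, the absolute bias is $|P(w-c)\zeta|$. Hölder's inequality gives $\beta\le\rho S_r$.

The lower bound is trivial if $\rho=0$ or $S_r<2\rho^{r-1}$. Otherwise take $w=c\,(1+\rho J(\zeta/S_r))$. Optimality of $\theta$ gives $PcJ(\zeta)=0$, so $Pw=1$. Since $|\zeta|\le2$, we have $\rho|J(\zeta/S_r)|\le1$, so $w\ge0$. This target has $\Delta_r=\rho$ and absolute bias $\rho S_r$. ∎

**The Cost of Centering.** The price of target independence turns out to be the norm of a familiar operator.

**Definition 1.6.** For $1\le r<\infty$, let $K_r=\sup\|Z-\mathbb EZ\|_{r'}/\|Z\|_{r'}$, over nonzero random variables $Z$ with finitely many values.

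Clearly $1\le K_r\le2$, $K_2=1$ and $K_1=2$. Franchetti (12) computed the other values; see also (13):

$$K_r=\max_{0\le a\le1}\big(a^{r-1}+(1-a)^{r-1}\big)^{1/r}\big(a^{r'-1}+(1-a)^{r'-1}\big)^{1/r'}.$$

This exceeds $1$ unless $r=2$. For example, $K_3\approx1.096$. Our proofs use only the definition, through the following pointwise form.

**Lemma 1.7.** *For $1<r<\infty$ there is $\Lambda\ge0$ such that, for all real $p,q,u$,*

$$|p-q|^{r'}\le K_r^{r'}|p-u|^{r'}+\Lambda\,J(u-q)\,(p-q).$$

**Proof.** Put $f(x)=K_r^{r'}|x+1|^{r'}-|x|^{r'}$. For $x>0>x'$, let $\xi$ be the mean-zero variable with values $x,x'$. Definition 1.6 with $Z=\xi+1$ gives $\mathbb Ef(\xi)\ge0$, that is, $f(x)/x\ge f(x')/x'$.

Hence $\Lambda=\inf_{x>0}f(x)/x$ satisfies $f(x)\ge\Lambda x$ for every real $x$. It is nonnegative because $K_r\ge1$. If $q\ne u$, substitute $x=(p-q)/(q-u)$ and multiply by $|q-u|^{r'}$. If $q=u$, the claim follows from $K_r\ge1$. ∎

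### B. Proof of the sharp adaptability theorem.

We can now state the main result in full.

**Theorem 1.8.** *Let $C$ and $H$ be tame. There are numbers $\delta_n\to0$, depending only on $C$ and $H$, and a learner mapping $n$ source samples to a predictor $\hat p:\mathcal X\to[0,1]$, such that the following holds whenever $\delta_n\le1/2$. For every source, every normalized $c\in C$, every $h\in H$, every $1<r<\infty$ and every target with $\Delta_r<\infty$,*

$$\mathrm{rmse}_t(\hat p)\le\sqrt{\frac Vn+(K_rS_r\Delta_r)^2}+\eta_n\big(\Delta_r+n^{-1/2}\big). \tag{3}$$

*Here $\eta_n=a_rB\,\delta_n^{1/\max(r,r')}$, and $a_r$ depends only on $r$. Consequently, for every $\rho\ge0$,*

$$R_r(\hat p)\le K_r\,R_r\big(\mu^{dr}(c,h)\big)+4\rho^r+\eta_n\big(\rho+n^{-1/2}\big). \tag{4}$$

*The term $4\rho^r$ can be omitted when $S_r\ge2\rho^{r-1}$.*

The proof combines the leave-one-out argument of (14) with averaging over subsamples (15) and the variance calculation behind cross-fitting (16).

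**Proof.** Let $N$ be the least positive integer with $N\ge n\varepsilon_N$, and set $\delta=\delta_n=N/n$. Then $\varepsilon_N\le\delta$. For each fixed $a>0$, the integer $\lceil an\rceil$ eventually satisfies the defining inequality, so $\delta_n\to0$.

*The predictor.* Take the rule of size $N$ from Proposition 1.3. An *arrangement* $I$ chooses a position $i\le N$ and fills the other $N-1$ positions with distinct observations. Let $q_I(x)$ be the $i$th output of the rule when position $i$ holds the covariate $x$. No label is needed at that position. Define

$$\hat p=\operatorname{avg}_I q_I.$$

*The decomposition.* Let $P_I$ average over the $n-N+1$ observations that $I$ does not use. Set

$$A=\operatorname{avg}_I(P_I-P)\,c(Y-q_I),\qquad L=\operatorname{avg}_IP_I\,c(Y-q_I),\qquad T=P(w-c)(\hat p-p^*).$$

Since $A-L=Pc(\hat p-p^*)$,

$$\mu_t(\hat p)-\mu_t^*=A-L+T.$$

Choosing an arrangement and an unused observation is the same as choosing a position and an ordered $N$-tuple of distinct observations. So $L$ is the average, over such tuples, of $N^{-1}\sum_ic(x_i)(y_i-q_i)$. By Eq. 2,

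$$|L|\le\delta/\sqrt N=\sqrt{\delta/n}.$$

Let $\bar{\mathbb E}$ denote expectation over the sample, a uniform arrangement $I$, and a fresh source point $(X,Y)$. Write $q=q_I(X)$. Taking expectations in the second part of Eq. 2 gives

$$\bar{\mathbb E}\big[g(X,q)(Y-q)\big]\le\delta\qquad\text{for all }g\in\mathcal G. \tag{5}$$

*The sampling term.* The observations in $P_I$ are independent of $q_I$. Thus $\mathbb EA=0$, and Jensen's inequality gives

$$\mathbb EA^2\le\frac{\bar{\mathbb E}[c^2(Y-q)^2]}{n-N+1}.$$

Take $\theta=Pc(Y-h)\in[-1,1]$. The inequality $a^2\le b^2+2a(a-b)$ yields

$$c^2(Y-q)^2\le\big(c(Y-h)-\theta\big)^2+2\big[c^2(h-q)+\theta c\big](Y-q).$$

The last term is $4B^2g(X,q)(Y-q)$ for some $g\in\mathcal G$. By Eq. 5, together with $V\le B^2$ and $\delta\le1/2$,

$$\mathbb EA^2\le\frac{(V+4B^2\delta)(1+2\delta)}n\le\frac{V+10B^2\delta}n.$$

*The misspecification term.* Now let $\theta$ be the minimizer defining $S_r$. Apply Lemma 1.7 with $p=p^*$ and $u=h+\theta$. Given $X$ and $q$, the mean of $Y$ is $p^*(X)$, so

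$$\bar{\mathbb E}\big[c|p^*-q|^{r'}\big]\le(K_rS_r)^{r'}+\Lambda\,\bar{\mathbb E}\big[c\,J(h+\theta-q)(Y-q)\big]. \tag{6}$$

If $\psi$ is nondecreasing on $[-1,1]$, with sup norm and Lipschitz constant at most $M$, then Eq. 5 gives $\bar{\mathbb E}[c\,\psi(h-q)(Y-q)]\le2BM\delta$.

For $r'\ge2$, this applies to $\psi=J(\cdot+\theta)$ with $M=O_r(1)$. For $r'<2$, first replace $J$ on $[-\delta,\delta]$ by its chord. This changes $J$ by at most $\delta^{r'-1}$ and allows $M=2\delta^{r'-2}$. In both cases, the last term of Eq. 6 is at most $O_r(B\delta^{\min(1,r'-1)})$. Hölder's inequality now gives

$$|\mathbb ET|=\big|\bar{\mathbb E}[(w-c)(q-p^*)]\big|\le\Delta_r\Big(K_rS_r+O_r\big(B\delta^{1/\max(r,r')}\big)\Big).$$

Moreover, $T$ is a U-statistic of order $N-1$ whose kernel is bounded by $P|w-c|\le\Delta_r$. Its variance is at most $(N-1)/n$ times that of its kernel (17). Hence $\operatorname{Var}T\le\delta\Delta_r^2$.

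*Combining the terms.* Since $\mathbb EA=0$,

$$\mathrm{rmse}_t(\hat p)\le\sqrt{\mathbb EA^2+(\mathbb ET)^2}+\sqrt{\operatorname{Var}T}+\sqrt{\delta/n}.$$

Substituting the bounds above proves Eq. 3. Eq. 4 follows from Lemma 1.5 and $1\le K_r\le2$. ∎

In Eq. 3, the factor $K_r$ multiplies only the bias. The variance has constant one for every $r$, and the complexity of $C$ appears only in the remainder. The predictor does not depend on $r$, $\rho$, $c$ or $h$, so each target may be compared with its own best score and outcome model.

The guarantee of (1) is also retained. The identity $Pc(\hat p-p^*)=A-L$ holds for all $c\in C$, and the entropy bound (10, Theorem 2.14.1) gives $\mathbb E\sup_c|A|=O(n^{-1/2})$. So $\hat p$ satisfies Eq. 1 with $\mathbb E\alpha=O(n^{-1/2})$.

For $r=2$, Eq. 6 is the known passage from multi-calibration to squared-loss optimality (18, 19), applied under reweighting as in (20). The new ingredients are the cancellation in Eq. 2, which removes $\alpha$, and the sharp treatment of the other exponents.

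### C. Beyond the worst case: efficiency for each target.

When the source is held fixed, the comparison holds for each target separately, with constant one.

**Corollary 1.9.** *For tame $C$, there is a learner such that, for every source and every $1<r<\infty$,*

$$\mathrm{rmse}_t(\hat p)\le\sqrt{\frac{Pc^2(Y-p^*)^2}{n}}+o(1)\,\big(\Delta_r+n^{-1/2}\big),$$

*uniformly over normalized $c\in C$ and targets. The first term is at most $\mathrm{rmse}_t(\mu_t^{dr}(c,h))$ for every $h$.*

**Proof.** Fix a countable algebra generating the Borel sets. Let $h_1,h_2,\dots$ list its simple functions with rational values in $[0,1]$. Apply Theorem 1.8 with $H=\{0,h_1,\dots,h_{j(n)}\}$, where $j(n)\to\infty$ slowly enough that $\delta_n\to0$.

For any source, we can choose $h\in H$ tending to $p^*$ in probability. Then, uniformly in $c$,

$$V\le Pc^2(Y-p^*)^2+B^2P(h-p^*)^2,\qquad S_r^{r'}\le B\,P|h-p^*|^{r'}\to0.$$

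Apply Eq. 3. The last assertion follows from the law of total variance. ∎

When $w=c$, the leading term is the semiparametric efficiency bound. Thus the efficiency established in (7) holds for every tame class, with no initial predictor and no smoothness of $p^*$.

## 2. Algorithms

This section proves Proposition 1.3. We group the points into blocks on which each $c$ is nearly constant, and process one block at a time. Within a block, the residuals nearly cancel. Across blocks, a potential function controls what remains.

The outer loop follows Blackwell approachability (21), as used for online multi-calibration in (22). Its potential is a Gaussian version of the random-playout relaxations of (23).

### A. Balancing one block.

The inner step must respond to a given test while keeping the sum of the residuals bounded.

**Lemma 2.1.** *Let $G_1,\dots,G_\ell:[0,1]\to\mathbb R$ be nonincreasing and $\tau$-Lipschitz, with $\tau>0$. There are predictions $q_i\in[0,1]$, with $q_i$ not depending on $y_i$, such that for all $y\in[0,1]^\ell$,*

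$$\Big|\sum_i(y_i-q_i)\Big|\le1,\qquad\sum_iG_i(q_i)(y_i-q_i)\le3\tau.$$

**Proof.** Replace $G_i(v)$ by $G_i(v)-\tau v/\ell$. This changes the second sum by at most $\tau$. So it suffices to prove the bound $2\tau$ for strictly decreasing, $2\tau$-Lipschitz functions.

For $\lambda\in\mathbb R$, let $Q_i(\lambda)$ be the unique $v\in[0,1]$ with

$$(G_i(v)+\lambda)(u-v)\le0\qquad\text{for all }u\in[0,1]. \tag{7}$$

This is the root of $G_i+\lambda$ if one exists, and the appropriate endpoint otherwise. Each $Q_i$ is continuous and nondecreasing, and $Q=\sum_iQ_i$ has range $[0,\ell]$. For $m\in[0,\ell]$, let $\lambda(m)$ be the solution of $Q(\lambda)=m$ nearest to zero. Then $\lambda(\cdot)$ is increasing and vanishes at $m_0=Q(0)$.

Let $m_i$ be the point of $\big[\sum_{j\ne i}y_j,\ 1+\sum_{j\ne i}y_j\big]$ nearest to $m_0$. Predict

$$q_i=Q_i(\lambda(m_i)),$$

which does not involve $y_i$.

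For the analysis, put $m^*=\sum_jy_j$ and $q_i^*=Q_i(\lambda(m^*))$, so that $\sum_i(y_i-q_i^*)=0$. Each $m_i$ lies between $m_0$ and $m^*$, and within $1$ of $m^*$. If $m^*\ge m_0$, then $\lambda(m_i)\ge0$ and $q_i\le q_i^*$, while $\sum_iq_i\ge\min_im_i\ge m^*-1$. The case $m^*<m_0$ is symmetric. In both cases,

$$\sum_i|q_i^*-q_i|\le1,\qquad\lambda(m_i)(q_i^*-q_i)\ge0.$$

The first claim follows. For the second, apply Eq. 7 at $q_i$ and at $q_i^*$:

$$G_i(q_i)(q_i^*-q_i)\le-\lambda(m_i)(q_i^*-q_i)\le0,$$

$$G_i(q_i)(y_i-q_i^*)\le-\lambda(m^*)(y_i-q_i^*)+2\tau|q_i^*-q_i|.$$

Adding these and summing over $i$ gives at most $2\tau$. ∎

### B. The block-balancing algorithm.

Fix $x_1,\dots,x_N$ and identify functions with their vectors of values. With $\gamma$ standard Gaussian, write

$$\Gamma(\mathcal F)=N^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}|\langle\gamma,f\rangle|.$$

Choose $k\le N$ and a partition of the positions into blocks with sizes in $[k,2k]$. Let $\tilde c$ be $c$ minus its block averages, and let $\tilde C=\{\tilde c:c\in C\}$. The cost of this choice is

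$$\Theta=\max\left\{\frac{\Gamma(C)}{\sqrt k}+\sqrt{2k}\,\Gamma(\tilde C),\ \ \frac{\sqrt{2k}\,(k+1)\,\Gamma(\mathcal G')}{\sqrt N}+\frac1k\right\}.$$

Let $\omega_0,\dots,\omega_k$ be the hat functions for linear interpolation on $\{0,1/k,\dots,1\}$. They are nonnegative and sum to one. Write $d_i=y_i-q_i$, and let $\bar d_i$ be the average of $d$ over the block containing $i$. We encode the residuals as $z=(z^1,z^2,z^3)$, where

$$z_i^1=\sqrt k\,\bar d_i,\qquad z_i^2=\frac{d_i}{\sqrt{2k}},\qquad z_{ij}^3=\frac{\omega_j(q_i)\,d_i}{\sqrt{2k}}.$$

Let $z_{(b)}$ denote the coordinates belonging to block $b$. Any linear functional of $z_{(b)}$ has the form $\sum_{i\in b}G_i(q_i)d_i$, where the functions $G_i$ depend linearly on the functional.

Set $\tau=N^{-1/2}$ and $\kappa=\sqrt{6\pi}$. The potential is $F=\max\{F_1,\tau F_2\}$, where

$$F_1(z)=\sup_{c\in C}\Big|\frac{\langle c,z^1\rangle}{\sqrt k}+\sqrt{2k}\,\langle\tilde c,z^2\rangle\Big|,\qquad F_2(z)=\sqrt{2k}\,\sup_{g\in\mathcal G}\sum_{i,j}g(x_i,j/k)\,z^3_{ij}.$$

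At the encoded residuals, $F_1(z)=\sup_c|\sum_ic(x_i)d_i|$. Also, $F_2(z)$ is within $N/k$ of $\sup_g\sum_ig(x_i,q_i)d_i$, because the tests are 1-Lipschitz.

> **Algorithm 1** Block balancing
>
> **Given:** $x\in\mathcal X^N$ and $y\in[0,1]^N$
>
> **Returns:** leave-one-out predictions $q\in[0,1]^N$
>
> Choose $k$ and the partition to minimize $\Theta$, using $x$ only.
>
> **Repeat** for blocks $b=1,2,\dots$
>
> 1. Form the convex function $\varphi_b(v)=\mathbb E\,F(z_{(1)},\dots,z_{(b-1)},v,\kappa\gamma_{(b+1)},\kappa\gamma_{(b+2)},\dots)$, with independent standard Gaussians in the later blocks.
> 2. Take its subgradient $\pi$ of least norm at $0$, and write $\langle\pi,z_{(b)}\rangle=\sum_{i\in b}G_i(q_i)d_i$.
> 3. Apply Lemma 2.1 to these $G_i$ to obtain $q_i$ for $i\in b$.

**Lemma 2.2.** *Algorithm 1 is a well-defined rule, and its output satisfies Eq. 2 with $\varepsilon=10\,\Theta$.*

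**Proof.** We first check that Lemma 2.1 applies. The function $F$ is a supremum of linear functionals, so it is subadditive. Padding $v$ with zeros outside block $b$,

$$\langle\pi,v\rangle\le\varphi_b(v)-\varphi_b(0)\le F(v)\qquad\text{for all }v.$$

By separation, $\pi$ lies in the closed convex hull of the restrictions of those functionals to block $b$. For each of them, $G_i$ is either constant or $\tau$ times the interpolant of some $g(x_i,\cdot)$. Hence the $G_i$ arising from $\pi$ are nonincreasing and $\tau$-Lipschitz.

These functions depend only on $x$ and on labels in earlier blocks, so $q_i$ does not depend on $y_i$. Lemma 2.1 gives $\langle\pi,z_{(b)}\rangle\le3\tau$ and $|\sum_{i\in b}d_i|\le1$. Since the block size lies in $[k,2k]$, each of the three components of $z_{(b)}$ has Euclidean norm at most $1$. Thus $\|z_{(b)}\|\le\sqrt3$.

Let $\Psi(v)=\varphi_b(v)-\varphi_b(0)-\langle\pi,v\rangle$. This function is convex and nonnegative, with $\Psi(0)=0$. Write $z_{(b)}=\|z_{(b)}\|\,e$ for a unit vector $e$. Then $\mathbb E[\kappa\gamma\mid\langle\gamma,e\rangle>0]=2\sqrt3\,e$. By convexity and Jensen's inequality,

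$$\Psi(z_{(b)})\le\tfrac12\Psi(2\sqrt3\,e)\le\tfrac12\,\mathbb E\big[\Psi(\kappa\gamma)\mid\langle\gamma,e\rangle>0\big]\le\mathbb E\Psi(\kappa\gamma).$$

It follows that $\varphi_b(z_{(b)})\le\mathbb E\varphi_b(\kappa\gamma)+3\tau$. For $b\ge2$, we have $\mathbb E\varphi_b(\kappa\gamma)=\varphi_{b-1}(z_{(b-1)})$. Telescoping over at most $N/k$ blocks, and using $3\le\kappa$, gives

$$F(z)\le\kappa\,\mathbb EF_1(\gamma)+\kappa\tau\Big(\mathbb E|F_2(\gamma)|+\frac Nk\Big)\le2\kappa\,\Theta\sqrt N\le9\,\Theta\sqrt N.$$

So $F_1(z)\le9\Theta\sqrt N$ and $F_2(z)\le9\Theta N$. The interpolation error $N/k$ is at most $\Theta N$. ∎

**Proof of Proposition 1.3.** We show that the minimal $\Theta$ tends to zero uniformly in $x$. Let $\|f\|_N^2=N^{-1}\sum_if(x_i)^2$ and $D_\nu=\{c-c':c,c'\in C,\ \|c-c'\|_N\le\nu\}$. Dudley's entropy bound (10, Corollary 2.2.8) and tameness give, uniformly in $N$ and $x$,

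$$\Gamma(C),\ \Gamma(\mathcal G')\le M,\qquad\Gamma(D_\nu)\le\iota(\nu),$$

where $M<\infty$ and $\iota(\nu)\to0$ as $\nu\to0$.

Fix $k$ and $\nu$. Take a $\nu$-net of $C$ in $\|\cdot\|_N$ of size at most $n_\nu$, a bound independent of $N$ and $x$. Group the positions by the values of the net functions, rounded down to multiples of $\nu/n_\nu$. The number of groups is at most some $L_\nu$, again independent of $N$ and $x$.

List the positions group by group, and cut the list into consecutive blocks with sizes in $[k,2k]$. At most $L_\nu$ blocks meet more than one group. So each net function satisfies

$$\|\tilde c\|_N\le\nu/n_\nu+B\sqrt{2kL_\nu/N}.$$

Subtracting block averages is an orthogonal projection, so by Jensen's inequality it does not increase $\Gamma$. Splitting each $c$ into a net function and a member of $D_\nu$ therefore gives

$$\Gamma(\tilde C)\le\nu+n_\nu B\sqrt{2kL_\nu/N}+\iota(\nu).$$

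Consequently,

$$\limsup_{N\to\infty}\ \sup_x\ \min\Theta\le\frac M{\sqrt k}+\sqrt{2k}\,\big(\nu+\iota(\nu)\big)+\frac1k.$$

Let $\nu\to0$ and then $k\to\infty$. By Lemma 2.2, we may take $\varepsilon_N=10\sup_x\min\Theta$. ∎

**Block selection for logistic scores.** Suppose $\mathcal X=\mathbb R^d$ with $d\ge2$, and every nontrivial set $\{c>u\}$ is a halfspace, as for truncated logistic odds. Chazelle and Welzl (24) show that any $N$ points can be ordered so that each halfspace separates $O_d(N^{1-1/d})$ consecutive pairs.

Cut this order into blocks. The block-centered indicator of a halfspace then has $\|\cdot\|_N^2=O(kN^{-1/d})$, and there are at most $(N+1)^{d+1}$ such vectors. Since $c=\int_0^B\mathbf 1\{c>u\}\,du$, the Gaussian maximal inequality gives $\Gamma(\tilde C)=O\big(B\sqrt{kN^{-1/d}\log N}\big)$. Taking $k=\lceil N^{1/(3d)}\rceil$ yields

$$\varepsilon_N=O\big(N^{-1/(6d)}\sqrt{\log N}\big),\qquad\delta_n=O\big(n^{-1/(7d)}\big).$$

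The remainder in Theorem 1.8 thus decays polynomially, though slowly in high dimension. We have not optimized this rate, and we make no claim about running time.

## 3. Universal Adaptability under Oscillating Shift

We now show that the constant $K_r$ is optimal, that a comparison over neighborhoods is necessary, and that the benchmark cannot in general be beaten by methods that see target data. Two logistic propensity scores suffice.

### A. The construction.

Let $\mathcal X=[0,1)$, with a uniform source marginal and binary outcomes. Let $\chi=1$ on $[0,\frac12)$ and $\chi=-1$ on $[\frac12,1)$. Take $C=\{1,\,1+\chi/2\}$ and $H=\{0\}$. Both members of $C$ are logistic odds in the feature $\chi$. Below, $\Delta$, $\Delta_r$, $S_r$ and $R_r$ refer to $c=1$ and $h=0$.

A target-independent learner with $[0,1]$-valued predictors is *consistent* if $\mathbb E\mu_t(\hat p)\to\mu_t^*$ for each such source and both targets $w\in C$. Any learner satisfying Eq. 4, with any constant in place of $K_r$, is consistent, as the case $\rho=0$ shows.

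Let $\langle\cdot\rangle$ denote expectation over uniform $(e,u)\in\{\pm1\}\times[0,1)$, and let a bar denote averaging over $u$. Take $\phi(e,u)\in[0,1]$ and a bounded $W(e,u)\ge0$ with $\langle W\rangle=1$. For even $M$, define a source and a target by

$$p^*(x)=\phi\big(\chi(x),\{Mx\}\big),\qquad w(x)=W\big(\chi(x),\{Mx\}\big),$$

where $\{\cdot\}$ is the fractional part. The pair $(p^*,w)$ has the same law as $(\phi,W)$.

We use Fejér's lemma: for integrable $f$ and bounded measurable $g$ on $[0,1)^m$,

$$\int f(x)\,g(\{Mx\})\,dx\to\int f\cdot\int g\qquad\text{as }M\to\infty.$$

This is immediate for uniformly continuous $f$, and follows in general by $L_1$ approximation.

**Lemma 3.1.** *Every consistent learner satisfies*

$$\lim_{n\to\infty}\lim_{M\to\infty}\mathbb E\big[\mu_t^*-\mu_t(\hat p)\big]=\langle W(\phi-\bar\phi)\rangle.$$

**Proof.** After averaging over any internal randomness of the learner,

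$$\mathbb E\mu_t(\hat p)=\sum_{y\in\{0,1\}^n}\int\hat p(x_0;x,y)\,w(x_0)\prod_{i=1}^np^*(x_i)^{y_i}\big(1-p^*(x_i)\big)^{1-y_i}\,dx_0\,dx.$$

Apply Fejér's lemma on each subcube where all the $\chi(x_i)$ are constant. As $M\to\infty$, this replaces $w$ by $\bar W\circ\chi$ and $p^*$ by $\bar\phi\circ\chi$.

The function $\bar W\circ\chi$ is a linear combination of the two members of $C$. By consistency at the source $\bar\phi\circ\chi$, the limiting expression tends to $\langle\bar W\bar\phi\rangle=\langle W\bar\phi\rangle$ as $n\to\infty$. Finally, $\mu_t^*=\langle W\phi\rangle$. ∎

### B. Lower bounds.

**Theorem 3.2.** *Fix $1\le r<\infty$.*

*(a) (The constant is optimal.) For every $0<K<K_r$ there are $S,\rho_0>0$ with the following property. For every consistent learner, every $0<\rho\le\rho_0$ and all large $n$, some source has*

$$R_r(\hat p)\ge K\rho S,\qquad R_r(\mathrm{IPSW})\le\rho S+n^{-1/2}.$$

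*(b) (Neighborhoods are needed.) For every consistent learner, every $0<\Delta\le1/4$ and all large $n$, there are a source and a target with misspecification $\Delta$ for which IPSW is unbiased and $\mathrm{rmse}_t(\hat p)\ge\Delta/5$.*

*(c) (The benchmark is minimax.) Let $0<S<1/2$ and $0\le\rho\le1$. Consider any estimator that uses $n$ labeled source samples and any fixed number of unlabeled source and target samples. Its worst mean squared error, over sources with $S_r\le S$ and targets with $\Delta_r\le\rho$, is at least*

$$\frac{1-o(1)}{4n}+\rho^2S^2.$$

**Proof.** (a) Choose a simple function $Z(u)$ with $|Z|\le1/2$ and $\|Z-\mathbb EZ\|_{r'}>K\|Z\|_{r'}$. Set $S=\|Z\|_{r'}$. Choose a simple $\xi(u)$ with $\|\xi\|_r=1$ and $\mathbb E[\xi(Z-\mathbb EZ)]=\|Z-\mathbb EZ\|_{r'}$. Put $\rho_0=1/\|\xi\|_\infty$ and

$$\phi=\tfrac12+eZ(u),\qquad W=1+\rho\,e\,\xi(u).$$

Then $\Delta_r=\rho$ and $S_r\le S$, so Hölder's inequality gives the bound for IPSW. Also,

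$$\langle W(\phi-\bar\phi)\rangle=\rho\,\|Z-\mathbb EZ\|_{r'}>K\rho S.$$

Root mean squared error is at least absolute bias, so Lemma 3.1 proves the claim.

(b) Take $\phi=\mathbf 1\{u<\frac12+\frac e4\}$ and $W=1+4\Delta\,e\,\mathbf 1\{u<\frac14\}$. Direct calculation gives

$$\langle|W-1|\rangle=\Delta,\qquad\langle(W-1)\phi\rangle=0,\qquad\langle W(\phi-\bar\phi)\rangle=-\Delta/4.$$

Apply Lemma 3.1.

(c) We may clip the estimator $\hat\mu$ to $[0,1]$. For $\mu\in[S,1-S]$, take $\phi=\mu+S\chi(u)$ and $W=1\pm\rho\chi(u)$. Then $\mu_t^*=\mu\pm\rho S$.

By Fejér's lemma, the expectation of any bounded statistic converges as $M\to\infty$ to its value in one experiment, the same for both signs. In that experiment the covariates are uniform, and the labels are Bernoulli$(\mu)$ variables independent of them. Averaging over the two signs, the limiting mean squared error is $\mathbb E_\mu(\hat\mu-\mu)^2+\rho^2S^2$.

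The Bernoulli family has Fisher information $4$ at $\mu=1/2$. By the local asymptotic minimax theorem (25, Theorem 8.11), the supremum of the first term over $\mu$ is at least $(1-o(1))/(4n)$. ∎

Letting $n\to\infty$ and then $\rho\to0$ in part (a) shows that no smaller constant can replace $K_r$ in Eq. 4. So for every $1<r<\infty$, the price of universal adaptability is exactly $K_r$. For the $\ell_1$ misspecification used in (1), the price is at least $2$; we do not prove a matching upper bound at that endpoint.

Part (b) shows that a bound holding both for each target separately and uniformly over sources must keep a term linear in $\Delta$. Eq. 4 and Corollary 1.9 show that relaxing either requirement removes it, with constant one in Eq. 4 when $r=2$.

Part (c) is an instance, with sharp constants, of the structure-agnostic lower bounds of (26, 27). In this example $V\le1/4$. For $r=2$, Eq. 3 therefore shows that $\hat p$ asymptotically attains the minimax risk among all estimators with access to target samples, although it is trained without any.
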